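# Optimal Conversion from Two-Sided Rényi Bounds to $f$-Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend the optimal conversion of Riess et al. (2026) from Rényi Differential Privacy (RDP) profiles to *bands*, which bound the Rényi divergences of a dominating pair from both sides. The optimal trade-off function obeys an alternation law. It is the upper envelope of the vertices of all pairs that have, for some $k$, exactly $k$ outputs and a Rényi curve reaching the upper and lower edges of the band alternately at $2k-3$ orders. Without lower bounds only $k=2$ occurs, and the law reduces to their intersection rule. With lower bounds at $r$ orders, worst-case pairs need at most $r+2$ outputs, and we give a criterion for strict improvement. We also determine how quickly the loss of the intersection rule disappears for the Gaussian profile. If every Rényi divergence of a pair lies between $1-\eta$ and $1$ times its value for the Gaussian mechanism with parameter $\mu$, the pair satisfies $\mu_\eta$-Gaussian DP with
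$$\mu_\eta^2=\mu^2\Big(1+\frac{\pi^2+o(1)}{6\log(1/\eta)}\Big)\qquad(\eta\to0).$$
The constant $\pi^2/6$ is optimal.

## 1 Introduction

An $f$-DP guarantee (Dong et al., 2022) specifies which Type I and Type II errors are out of reach for an adversary testing between adjacent datasets. Rényi divergences (Mironov, 2017) are harder to interpret, but they add under composition. Many accountants therefore compute with Rényi divergences and convert to testing errors at the end.

Balle et al. (2020) and Asoodeh et al. (2021) studied this conversion at a single order. Zhu et al. (2022) conjectured that intersecting the single-order privacy regions is optimal for a whole profile. Riess et al. (2026) proved the conjecture, using Bernoulli pairs as witnesses. They also observed that the optimal rule is loose for the Gaussian mechanism, and asked when black-box conversion is nearly tight. Chen et al. (2026) subsequently found the best Gaussian DP (GDP) parameter implied by $(\mu^2/2)$-zero-concentrated DP. It is always at least $\sqrt{\pi/2}\,\mu$.

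All of these results read a Rényi value as an upper bound. Often the value is the divergence of a dominating pair, evaluated exactly or to known precision, as for the subsampled Gaussian mechanism (Mironov et al., 2019). The accountant then holds lower bounds too, and these also add under composition. A Bernoulli witness whose divergences are too small is then no longer a possible worst case.

In this work, we find the optimal conversion from such two-sided information. Our main result, Theorem 4.2, allows arbitrary sets of orders and different bounds in the two directions. The theorem of Riess et al. is the case in which all lower bounds vanish. Their rule cannot be improved on that input, so the gain comes entirely from the lower bounds. Our second result, Theorem 4.5, measures the gain for the Gaussian profile, with a sharp constant and uniformly over all error levels.

Our arguments draw on classical ideas. For finitely many exact values, the extremal pairs are canonical representations from the Markov–Krein theory of moments, which also treats moments confined to a box (Karlin and Studden, 1966; Krein and Nudel'man, 1977). Counting sign changes is the standard tool there, and our criterion is modeled on Chebyshev's alternation theorem. Guntuboyina et al. (2014) reduce optimization under $m$ divergence constraints to $m+2$ outputs; in our setting only the lower bounds count. Exact knowledge of a whole transform of the privacy loss is known to give lossless accounting (Sommer et al., 2019; Zhu et al., 2022). Our Gaussian analysis combines saddle-point inversion, as in Alghamdi et al. (2023), with a Beurling–Selberg majorant of the kind constructed by Graham and Vaaler (1981) and Littmann (2006). To our knowledge, the alternation formula for the trade-off function of a general band and the sharp GDP law are new.

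## 2 Preliminaries

### 2.1 Divergences of a Pair

Let $V=(P,Q)$ be a pair of probability distributions with densities $p,q$. We index both directions of the Rényi divergence by one real parameter:
$$R_s(V):=\begin{cases}D_s(P\|Q),&s\ge1/2,\\ D_{1-s}(Q\|P),&s\le1/2,\end{cases}\qquad \tau=\tau(s):=\max(s,1-s).$$
The hockey-stick divergence is $E_V(\gamma):=\int(p-\gamma q)_+$.

The *power divergence*
$$I_s:=\frac{e^{(\tau-1)R_s}-1}{\tau(\tau-1)}\qquad(I_s:=R_s\text{ if }\tau=1)$$
is a strictly increasing function of $R_s$. It equals $\int q\,\varphi_s(p/q)$, where $\varphi_s''(x)=x^{s-2}$ and $\varphi_s(1)=\varphi_s'(1)=0$. Taylor's formula at $x=1$ gives the standard representation (see Sason and Verdú, 2016)
$$I_s(V)=\int_0^\infty\gamma^{s-2}\big(E_V(\gamma)-(1-\gamma)_+\big)\,d\gamma.\tag{1}$$

Let $\nu_V$ be the image of $P+Q$ under $z=p/(p+q)$. It is a measure on $[0,1]$ with $\int z\,d\nu_V=\int(1-z)\,d\nu_V=1$, and every such measure $\nu$ arises from the pair $(z\nu,(1-z)\nu)$. The measure $\nu_V$ and the function $E_V$ determine each other. We identify pairs that have the same measure, so that pairs form a convex, weakly compact set.

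In these coordinates, with $x=z/(1-z)$,
$$I_s(V)=\int h_s\,d\nu_V,\qquad h_s(z):=(1-z)\varphi_s(x),\qquad h_s''(z)=(1-z)^{-3}x^{s-2}.\tag{2}$$
The function $h_s$ extends to a continuous map $[0,1]\to[0,\infty]$. It is infinite at $0$ exactly when $s\le0$, and at $1$ exactly when $s\ge1$.

### 2.2 Hypothesis Testing and Finite Pairs

Let $T_V(\alpha)$ be the least Type II error of a randomized test of $P$ against $Q$ at level $\alpha$. Convex duality (Dong et al., 2022) gives
$$T_V(\alpha)=\sup_{\gamma>0}\frac{1-\alpha-E_V(\gamma)}{\gamma}.\tag{3}$$
Hence $T_V(\alpha)$ is jointly convex and lower semicontinuous in $(V,\alpha)$.

A pair is *finite, with $k$ outputs*, if $\nu_V$ consists of $k$ atoms. Its likelihood ratio $X=p/q$ then takes values $0\le x_1<\dots<x_k\le\infty$. Its trade-off curve is a polygon with *vertices*
$$(\alpha_j,\beta_j)=\big(P(X\le x_j),\,Q(X>x_j)\big),\qquad 1\le j\le k-1.$$
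For $x_j<\gamma<x_{j+1}$ we have $E_V(\gamma)=1-\alpha_j-\gamma\beta_j$.

### 2.3 Conversion Rules and Rényi Bands

**Definition 2.1 (Rényi Band).** A *band* consists of functions $\ell:\mathbb R\to[0,\infty)$ and $u:\mathbb R\to[0,\infty]$. Its class is
$$\mathcal S_{\ell,u}:=\{V:\ \ell(s)\le R_s(V)\le u(s)\text{ for all }s\}.$$
The band is *valid* if its class is non-empty and the following hold:

- if $\ell(s)>0$ and $s\ge1$, then $u(s')<\infty$ for some $s'>s$;
- if $\ell(s)>0$ and $s\le0$, then $u(s')<\infty$ for some $s'<s$.

It is *finite* if $\ell=0$ and $u=\infty$ outside a finite set.

The two conditions are automatic when $\ell\equiv0$ or when $u$ is finite everywhere. An RDP profile $\rho$ is the band $\ell\equiv0$, $u(s)=\rho(\tau(s))$. A finite table of exact values gives a valid band once its outermost lower bounds are dropped (see Appendix B).

**Definition 2.2 (Admissible Conversion Rule).** A map $C$ from valid bands to trade-off functions is *admissible* if, for every valid band and every $\alpha\in[0,1]$,
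$$C(\ell,u)(\alpha)\le F_{\ell,u}(\alpha):=\inf_{V\in\mathcal S_{\ell,u}}T_V(\alpha).$$

A pair $V$ *dominates* a mechanism if the trade-off function of every adjacent pair of outputs is at least $T_V$. If such a $V$ lies in $\mathcal S_{\ell,u}$, the mechanism is $C(\ell,u)$-DP. Products of dominating pairs dominate adaptive compositions (Zhu et al., 2022, Theorem 10), so bands compose by addition. The lower bounds must refer to a pair that dominates in this sense. A pair that dominates only in Rényi divergence, as in Bok (2026), does not suffice.

**Lemma 2.3 (Compactness).** *For a valid band, $\mathcal S_{\ell,u}$ is convex and compact. The infimum defining $F_{\ell,u}$ is attained, and $F_{\ell,u}$ is a trade-off function.*

*Proof.* By (2), each $I_s$ is affine and lower semicontinuous, and it is continuous if $0<s<1$. If $1\le s<s'$, then $h_s$ is finite on $[0,1)$ and $h_s/h_{s'}\to0$ at $1$. Uniform integrability therefore makes $I_s$ finite and continuous on each sublevel set of $I_{s'}$. The case $s'<s\le0$ is symmetric. So the class is closed and convex.

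By (3), the infimum is attained and is convex and lower semicontinuous in $\alpha$. It is also non-increasing and lies between $0$ and $1-\alpha$. Hence it is continuous on $[0,1]$ and is a trade-off function. ∎

### 2.4 Alternating Pairs

**Definition 2.4 (Alternation).** A finite pair $W$ with $k\ge2$ outputs *alternates* on $(\ell,u)$ if there are $s_1<\dots<s_{2k-3}$ with
$$R_{s_i}(W)\ge u(s_i)\ \text{ for odd }i,\qquad R_{s_i}(W)\le\ell(s_i)\ \text{ for even }i.$$
We allow $\infty\ge\infty$, and $W$ need not belong to the class. The *alternation rule* is
$$f_{\ell,u}(\alpha):=\sup\{\beta>0:\ (\alpha,\beta)\text{ is a vertex of a pair that alternates on }(\ell,u)\}\tag{4}$$
for $0<\alpha<1$, with $\sup\emptyset=0$.

We use Descartes' rule of signs for real exponents (Pólya and Szegő, 1976, Part V). Let $\psi(x)=\sum_ic_ix^{s_i}$ be non-zero, with increasing exponents. The number of zeros of $\psi$ in $(0,\infty)$, counted with multiplicity, is at most the number of sign changes of $(c_i)$. Near $0$, the sign of $\psi$ is that of its first non-zero coefficient. This has two consequences.

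- **(D1)** Given $N+1$ exponents and $N$ distinct positive points, some non-zero $\psi$ vanishes at these points. They are its only zeros, they are simple, and its coefficients are non-zero and alternate in sign.
- **(D2)** If $\psi$ takes an alternating sequence of signs at increasing points, then a subsequence of its coefficients has the same signs.

For (D2), note that the successive signs of $\psi$ and those of its non-zero coefficients start alike, and the former change no more often than the latter.

## 3 Optimality of the Finite-Order Conversion

We first show that, under finitely many constraints, every worst-case pair alternates.

**Proposition 3.1 (Worst-Case Pairs Alternate).** *Let $(\ell,u)$ be a finite valid band whose class contains a non-finite pair. Let $0<\alpha<1$ and $\beta:=F_{\ell,u}(\alpha)>0$. Then every $W\in\mathcal S_{\ell,u}$ with $T_W(\alpha)=\beta$ is finite, has $(\alpha,\beta)$ as a vertex, and alternates.*

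*Proof.* We find multipliers for the constraints, use them to locate the outputs of $W$, and then count signs. Since the class contains a pair with $P\ne Q$, we have $\beta<1-\alpha$.

**Step 1: Multipliers.** Let $A=\{s:\ell(s)>0\text{ or }u(s)<\infty\}$ and $I(V)=(I_s(V))_{s\in A}$. This vector is finite on the class. Write the constraints as $I(V)\in B$, where $B$ is a product of closed intervals, unbounded below where $\ell(s)=0$ and unbounded above where $u(s)=\infty$.

The convex set $\{(b,I(V)):I(V)\text{ finite},\ b\ge T_V(\alpha)\}$ is disjoint from $(-\infty,\beta)\times B$. Separation gives $(\lambda,c)\ne0$ with $\lambda\ge0$ and
$$\lambda b+c\cdot I(V)\ge\lambda\beta+c\cdot y\tag{5}$$
for all $(b,I(V))$ in the first set and all $y\in B$. We have $c\ne0$, since otherwise the Bernoulli pair with vertex $(\alpha,\beta/2)$ violates (5).

Taking $V=W$ and $b=\beta$ shows that $I(W)$ maximizes $c\cdot y$ over $B$. In particular,
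$$c_s>0\ \Rightarrow\ R_s(W)=u(s),\qquad c_s<0\ \Rightarrow\ R_s(W)=\ell(s).\tag{6}$$
Put $h=\sum_{s\in A}c_sh_s$, defined on the interval $Z\supseteq(0,1)$ where all $h_s$ with $s\in A$ are finite. Taking $y=I(W)$ and $b=\beta$ shows that $W$ minimizes $\int h\,d\nu_V$ among pairs with finite $I(V)$ and $T_V(\alpha)\le\beta$.

**Step 2: Two Supporting Lines.** A Neyman–Pearson test with errors $(\alpha,\beta)$ splits $\nu_W=\nu_0+\nu_1$ into a rejected part and an accepted part. Their means are
$$\bar z_0=\frac{\alpha}{\alpha+1-\beta},\qquad\bar z_1=\frac{1-\alpha}{1-\alpha+\beta},\qquad0<\bar z_0<\tfrac12<\bar z_1<1.$$
Replacing $\nu_i$ by a finitely supported measure on $Z$ with the same mass and mean preserves the existence of a test with these errors. So the replacement cannot decrease $\int h\,d\nu_i$.

The convex envelope of $h$ at $\bar z_i$ is therefore finite and at least the $\nu_i$-average of $h$. Let $a_i$ be a supporting line of the envelope at $\bar z_i$. Then $a_i\le h$ on $Z$ and $\int(h-a_i)\,d\nu_i\le0$. Thus $\nu_i$ is supported on $\{h=a_i\}$. This set is finite by Rolle's theorem, because $h''$ has finitely many zeros by (2). Hence $W$ is finite.

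Suppose that $a_0=a_1=a$. Every $V$ in the class then satisfies
$$\int h\,d\nu_V\le\int h\,d\nu_W=\int a\,d\nu_W=\int a\,d\nu_V,$$
so it is supported on the finite set $\{h=a\}$. This contradicts the hypothesis.

The non-zero affine function $a_1-a_0$ is non-positive on the support of $\nu_0$ and non-negative on that of $\nu_1$. It is therefore strictly increasing, with a zero $z^*\in[\bar z_0,\bar z_1]$ that separates the supports. They cannot both contain $z^*$, as both lines would then be the tangent to $h$ there. So if $z_1<\dots<z_k$ are the atoms of $\nu_W$, there is a $j$ such that the first $j$ carry $\nu_0$ and the others carry $\nu_1$. This says that $(\alpha,\beta)$ is the $j$-th vertex. Moreover $0<\bar z_0\le z_j<z_{j+1}\le\bar z_1<1$.

**Step 3: Counting Signs.** For $i\ne j$, the graph of $h$ touches the same line at $z_i$ and $z_{i+1}$, and lies strictly above it somewhere in between. So $h''<0$ somewhere in $(z_i,z_{i+1})$. Each $z_i\in(0,1)$ is a strict local minimum of $h-a_0$ or $h-a_1$. So $h''>0$ at points arbitrarily close to it.

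Thus $h''$ takes the $2k-3$ signs $+,-,+,\dots,+$ at increasing points, where we omit the first sign if $z_1=0$ and the last if $z_k=1$. By (2) and (D2), a subsequence of $(c_s)$ has these signs. By (6), its indices satisfy the inequalities of Definition 2.4.

If $z_1=0$, then $R_s(W)=\infty$ for all $s\le0$, so any sufficiently negative $s$ supplies the missing first index. The case $z_k=1$ is symmetric. ∎

## 4 Validity: Alternation as a Universal Bound

We now turn to arbitrary bands. A single alternating pair certifies a bound at each of its vertices.

**Proposition 4.1 (Alternation Bound).** *Let $W$ alternate on a valid band, and let $(\alpha,\beta)$ be a vertex of $W$ with $\alpha,\beta>0$. Then $T_V(\alpha)\ge\beta$ for all $V\in\mathcal S_{\ell,u}$, with equality only if $V=W$.*

*Proof.* Assume $T_V(\alpha)\le\beta$. We show that the continuous function $\Delta=E_V-E_W$ vanishes on $(0,\infty)$, which gives $V=W$. Let $x_1<\dots<x_k$ be the likelihood ratios of $W$, and let $(\alpha,\beta)$ be its $j$-th vertex.

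**Step 1: The Signs of $\Delta$.** For $\gamma\le x_1$ we have $E_W=1-\gamma$, and for $\gamma\ge x_k$ we have $E_W=0$. So $\Delta\ge0$ in both ranges. On $(x_j,x_{j+1})$, (3) gives $E_V\ge1-\alpha-\gamma\beta=E_W$. On each of the other $k-2$ intervals $(x_i,x_{i+1})$, the function $\Delta$ is convex, so its negative set there is an interval or is empty.

Consequently there are consecutive, possibly empty, open intervals $U_1,\dots,U_{2k-3}$ that cover all but finitely many points of $(0,\infty)$ and satisfy
$$(-1)^{i-1}\Delta\ge0\quad\text{on }U_i.$$

If $x_1=0$, then $j\ge2$ because $\alpha>0$. Since $\Delta(0+)=0$, the negative set in $(0,x_2)$ is empty or starts at $0$. We then take $U_1$ empty. If $x_k=\infty$, then $j\le k-2$ because $\beta>0$. Since $\Delta$ is non-increasing on $(x_{k-1},\infty)$, we then take $U_{2k-3}$ empty.

**Step 2: The Signs of Its Moments.** For even $i$ we have $0<R_{s_i}(W)\le\ell(s_i)<\infty$. So $I_{s_i}(W)$ is finite, and $I_{s_i}(V)$ is finite because the band is valid.

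For odd $i$, the value $I_{s_i}(W)$ can be infinite only if $x_1=0$ and $s_i\le0$, or if $x_k=\infty$ and $s_i\ge1$. Finiteness at the even indices forces $i=1$ in the first case and $i=2k-3$ in the second. In both cases $U_i$ is empty. For all other odd $i$ we have $I_{s_i}(V)\le I_{s_i}(W)<\infty$.

Whenever $U_i\ne\emptyset$, (1) and alternation therefore give an absolutely convergent integral
$$m_i:=\int_0^\infty\gamma^{s_i-2}\Delta(\gamma)\,d\gamma=I_{s_i}(V)-I_{s_i}(W),\qquad(-1)^{i-1}m_i\le0.$$

**Step 3: Combining the Moments.** List the non-empty $U_i$ in order and group them into maximal runs whose indices have equal parity. Choose one index from each run, obtaining $i_0<\dots<i_N$ with alternating parity.

By (D1), there is a function $\psi=\sum_nc_n\gamma^{s_{i_n}-2}$ that vanishes and changes sign exactly at the $N$ points between the runs. Normalize it so that $c_n$ has sign $(-1)^{i_n-1}$. Then $\psi\Delta\ge0$ everywhere, whereas
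$$\int_0^\infty\psi\Delta\,d\gamma=\sum_nc_nm_{i_n}\le0.$$
Hence $\Delta\equiv0$. ∎

Propositions 3.1 and 4.1 together give the main result.

**Theorem 4.2 (Universal Optimality of the Alternation Rule).** *Let $(\ell,u)$ be a valid band and let $0<\alpha<1$.*

1. *We have*
$$f_{\ell,u}(\alpha)=\min_{V\in\mathcal S_{\ell,u}}T_V(\alpha).$$
*Thus the alternation rule, extended continuously to $[0,1]$, is admissible, and every admissible rule satisfies $C(\ell,u)\le f_{\ell,u}$.*
2. *Suppose that $\ell$ is positive at only $r$ points. Then only pairs with at most $r+2$ outputs occur in (4). If $f_{\ell,u}(\alpha)>0$, the minimum is attained by a pair with at most $r+2$ outputs, whatever the number of upper bounds. The number $r+2$ cannot be lowered.*
3. *Suppose that the band is finite, its class contains a non-finite pair, and $f_{\ell,u}(\alpha)>0$. Then the minimizer is unique. It is the only member of the class that alternates and has a vertex with first coordinate $\alpha$.*

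*Proof.* Proposition 4.1 gives $f_{\ell,u}\le F_{\ell,u}$. For the reverse inequality we pass to finite bands.

**Step 1: Finite Relaxations.** Call a finite valid band $(\ell',u')$ a *relaxation* if $\ell'(s)<\ell(s)$ wherever $\ell'(s)>0$, and $u'(s)>u(s)$ wherever $u'(s)<\infty$. Its class contains a non-finite pair: mix a member of $\mathcal S_{\ell,u}$ with a Gaussian pair of sufficiently small weight.

The classes of the relaxations are compact, the intersection of any two is again such a class, and their common intersection is $\mathcal S_{\ell,u}$. Let $\beta^*=\sup F_{\ell',u'}(\alpha)$, taken over all relaxations. The compact sets
$$\{V\in\mathcal S_{\ell',u'}:T_V(\alpha)\le\beta^*\}\tag{7}$$
have the finite intersection property. A common point shows that $F_{\ell,u}(\alpha)=\beta^*$.

**Step 2: Optimality.** If $F_{\ell',u'}(\alpha)>0$, Proposition 3.1 makes $(\alpha,F_{\ell',u'}(\alpha))$ a vertex of a pair that alternates on $(\ell',u')$. That pair also alternates on $(\ell,u)$. Hence $\beta^*\le f_{\ell,u}(\alpha)$, and Lemma 2.3 completes the proof of part 1.

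**Step 3: The Witnesses.** A pair with $k\ge2$ outputs has $R_s>0$ for all $s$. If it alternates, $\ell$ is therefore positive at $k-2$ points, so $k\le r+2$.

Suppose $\beta^*>0$. Then every set (7) contains the minimizer of a tighter relaxation with positive value, which has at most $r+2$ outputs. Pairs with at most $r+2$ outputs form a closed set. So the common point in Step 1 can be chosen among them.

To see that $r+2$ is needed, take any $W$ with $r+2$ likelihood ratios in $(0,\infty)$, and any $s_1<\dots<s_{2r+1}$. Impose its values as upper bounds at the odd indices and as lower bounds at the even indices. By Proposition 4.1, $W$ is the only minimizer at each of its vertices. This proves part 2.

Part 3 follows directly from Propositions 3.1 and 4.1. ∎

**Corollary 4.3 (Comparison with the Intersection Rule).**

1. *For $\ell\equiv0$ and $u(s)=\rho(\tau(s))$, we have $f_{0,u}=\sup_{\tau\ge1/2}f_{\tau,\rho(\tau)}$, where $f_{\tau,\rho(\tau)}$ is the lower boundary of the single-order privacy region. In this case Theorem 4.2(1) is Theorem 4.4 of Riess et al. (2026).*
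2. *Let $(\ell,u)$ be valid, $0<\alpha<1$, and $0<\beta=f_{0,u}(\alpha)<1-\alpha$. Suppose that $W=(\mathrm{Bern}(\alpha),\mathrm{Bern}(1-\beta))$ meets $u$ at some order. Then $f_{\ell,u}(\alpha)>f_{0,u}(\alpha)$ if and only if $R_s(W)<\ell(s)$ for some $s$.*

*Proof.* For $r=0$, only Bernoulli pairs occur in (4), and alternation means $R_s\ge u(s)$ for one $s$. For fixed $\alpha$, the divergence of the Bernoulli pair decreases continuously and strictly to $0$ as $\beta\uparrow1-\alpha$. So the indices $s=\tau$ and $s=1-\tau$ together contribute exactly $f_{\tau,\rho(\tau)}(\alpha)$.

In part 2, $W$ alternates on $(0,u)$, so it is the only minimizer in $\mathcal S_{0,u}$. The minimum over the compact subclass $\mathcal S_{\ell,u}$ is larger exactly when this subclass omits $W$. ∎

**Remark 4.4 (The Value of One Lower Bound).** Consider the Gaussian profile $R_s=\tau/2$, the example plotted by Riess et al. The true total variation distance is $2\Phi(1/2)-1\approx0.383$.

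The intersection rule gives $\sqrt{1-e^{-1/4}}\approx0.470$. Its witness is Randomized Response with $\cosh(\varepsilon/2)=e^{1/8}$, which meets the profile at order $1/2$. It obeys the whole profile because $\log\cosh(\varepsilon\sqrt y)-y/2$ is concave in $y=(s-1/2)^2$ and vanishes at $y=0$ and $y=1/4$.

Now keep only the upper bounds at $\tau=1/2$ and $\tau=2$, and add the lower bound at $\tau=3/2$, each in both directions. Take the symmetric pair with privacy losses $\pm L_1,\pm L_2$, where $\sqrt{pq}$ has mass $w_i/2$ at each of $\pm L_i$ and
$$\sum_{i=1}^2w_i\cosh(nL_i/2)=e^{(n^2-1)/8},\qquad n=0,1,2,3.$$
This is a two-node quadrature problem in $\cosh(L/2)$. The nodes are approximately $1.0789$ and $1.8768$, with weights $0.8225$ and $0.0600$. The pair has four outputs and alternates at $s=-1,-\frac12,\frac12,\frac32,2$. Its middle vertex gives the optimal bound $\sum_iw_i\sinh(L_i/2)\approx0.428$. These three numbers remove almost half of the gap left by the entire upper profile.

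### 4.1 Near-Exactness for the Gaussian Profile

Fix $v=\mu^2>0$. The Gaussian pair $G_v=(N(\mu,1),N(0,1))$ has $R_s=\tau v/2$. A pair is $\mu$-GDP if $T_V\ge T_{G_v}$, or equivalently if $E_V\le E_{G_v}$. Let $g_v$ be the density of $N(v/2,v)$. Then
$$\delta(v,\varepsilon):=E_{G_v}(e^\varepsilon)=\Phi\Big(\frac\mu2-\frac\varepsilon\mu\Big)-e^\varepsilon\Phi\Big(-\frac\mu2-\frac\varepsilon\mu\Big),\qquad\partial_v\delta(v,\varepsilon)=\tfrac12g_v(\varepsilon).\tag{8}$$

**Theorem 4.5 (Sharp Conversion to Gaussian DP).** *Let $\mu_\eta$ be the least number such that every pair satisfying*
$$(1-\eta)\frac{\tau\mu^2}2\le R_s\le\frac{\tau\mu^2}2\qquad\text{for all }s\in\mathbb R$$
*is $\mu_\eta$-GDP. For fixed $\mu$, as $\eta\to0$,*
$$\mu_\eta^2=\mu^2\Big(1+\frac{\pi^2+o(1)}{6\log(1/\eta)}\Big).$$

The proof uses two lemmas. Let $V,V'$ be pairs with $R_s\le\tau v/2$ for all $s$. Write $L=\log(p/q)$ and define
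$$H_V(\zeta):=\mathbb E_Q\,e^{\zeta L},\qquad J(\zeta):=\int_0^\infty\gamma^{\zeta-2}(E_V-E_{V'})(\gamma)\,d\gamma.$$
Both functions are entire. By (1), $J(s)=I_s(V)-I_s(V')$ for real $s$, and therefore
$$\zeta(\zeta-1)J(\zeta)=H_V(\zeta)-H_{V'}(\zeta).$$
Thus $J$ is integrable on vertical lines. Fourier inversion gives, for every real $s$,
$$(E_V-E_{V'})(e^\varepsilon)=\frac1{2\pi}\int_{\mathbb R}J(\zeta)e^{(1-\zeta)\varepsilon}\,d\omega,\qquad\zeta=s+i\omega.\tag{9}$$

**Lemma 4.6 (Low Frequencies).** *Let $0<\eta<1$, and suppose also that $|R_s(V)-R_s(V')|\le\eta\tau v/2$ for all $s$. Put $\Lambda=\log(1/\eta)$ and $Y=\sqrt{2\Lambda/v}$. Then for $|\omega|\le Y$,*
$$|J(s+i\omega)|\le v\,e^{v(s-1/2)^2/2}\,e^{-\Lambda(1-|\omega|/Y)^2}.$$

*Proof.* For $0\le R_s\le\tau v/2$ we have $dI_s/dR_s=e^{(\tau-1)R_s}/\tau\le e^{v(s-1/2)^2/2}/\tau$. Hence
$$|J(s+i\omega)|\le I_s(V)+I_s(V')\le v\,e^{v(s-1/2)^2/2},\tag{10}$$
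and $|J(s)|$ is at most $\eta$ times the last expression.

The function $J(\zeta)e^{-v(\zeta-1/2)^2/2}/v$ is therefore bounded by $\eta$ on the real axis and by $e^{v\omega^2/2}\le e^\Lambda$ for $|\omega|\le Y$. The three-lines theorem bounds it by $e^{-\Lambda+2\Lambda|\omega|/Y}$. The claim follows because $v\omega^2/2=\Lambda\omega^2/Y^2$. ∎

**Lemma 4.7 (One-Sided Smoothing).** *Take $V'=G_v$. For $\varepsilon\in\mathbb R$ and $d>0$, put*
$$s=\frac12+\frac\varepsilon v,\qquad\Omega=\frac{2\pi}d,\qquad K=\int_0^{d^2/24}e^{s(s-1)t}\,dt.$$
*Then*
$$E_V(e^\varepsilon)-\delta(v,\varepsilon)\le g_v(\varepsilon)K+\frac\Omega\pi\,e^{(1-s)\varepsilon}\big(1+(|s|+1+\Omega)^2K\big)\max_{|\omega|\le\Omega}|J(s+i\omega)|.$$

*Proof.* By continuity we may assume $s\notin\{0,1\}$. Appendix A constructs a continuous integrable function $\chi\ge0$ with
$$\int\chi\le K,\qquad\hat\chi(\omega):=\int\chi(x)e^{-i\omega x}dx=-\frac1{\zeta(\zeta-1)}\quad\text{for }|\omega|\ge\Omega.\tag{11}$$
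Put $N(V)=e^{(1-s)\varepsilon}\,\mathbb E_Q[e^{sL}\chi(L-\varepsilon)]\ge0$. Fourier inversion of $\chi$, combined with (9), gives
$$E_V(e^\varepsilon)-\delta(v,\varepsilon)+N(V)-N(G_v)=\frac1{2\pi}\int_{\mathbb R}\big(1+\zeta(\zeta-1)\hat\chi(\omega)\big)J(\zeta)e^{(1-\zeta)\varepsilon}\,d\omega.$$
The integrand vanishes for $|\omega|\ge\Omega$, and $|\hat\chi|\le K$. This yields the last term of the claimed bound.

For the Gaussian pair, $L$ has density $e^{-x}g_v(x)$ under $Q$. Our choice of $s$ makes $e^{(s-1)x}g_v(x)$ maximal at $x=\varepsilon$. Hence $N(G_v)\le g_v(\varepsilon)K$. ∎

*Proof of Theorem 4.5.* Fix $\kappa\in(0,1)$. Below, constants $C$ and terms $o(1)$ depend on neither $\varepsilon$ nor $V$.

**Step 1: A Bound at Every $\varepsilon$.** Let $V$ lie in the band, and choose $\Omega=(1-\kappa)Y$. Put
$$t_0=\frac{d^2}{24}=\frac{\pi^2v}{12(1-\kappa)^2\Lambda},\qquad\sigma=\Big(s-\frac12\Big)^2=\frac{\varepsilon^2}{v^2},\qquad M(x)=\int_0^xe^{\sigma t}dt.$$
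Then $K\le M(t_0)$. We also have $\sigma M(t_0)\le e^{\sigma t_0}$, $M(t_0)\le t_0e^{\sigma t_0}$ and $\Omega^2t_0=\pi^2/6$. For small $\eta$ these give $1+(|s|+1+\Omega)^2K\le Ce^{\sigma t_0}$.

Since $e^{(1-s)\varepsilon+v\sigma/2}=\sqrt{2\pi v}\,e^{v/8}g_v(\varepsilon)$, Lemmas 4.6 and 4.7 yield
$$E_V(e^\varepsilon)-\delta(v,\varepsilon)\le g_v(\varepsilon)\big(M(t_0)+C\Omega\eta^{\kappa^2}e^{\sigma t_0}\big)\le g_v(\varepsilon)\,M\big((1+\kappa)t_0\big).\tag{12}$$
The last step holds as soon as $C\Omega\eta^{\kappa^2}\le\kappa t_0$, which is true for small $\eta$.

**Step 2: Absorbing the Bound into the Variance.** Let $v'=v+2(1+2\kappa)t_0$. For $0\le t\le(1+2\kappa)t_0$,
$$\frac{g_{v+2t}(\varepsilon)}{g_v(\varepsilon)}=\sqrt{\frac v{v+2t}}\exp\Big(\frac{v\sigma t}{v+2t}-\frac t4\Big)\ge(1-o(1))\,e^{(v/v')\sigma t}.$$
Integrating over $t$ and using (8), we obtain for small $\eta$
$$\delta(v',\varepsilon)-\delta(v,\varepsilon)\ge(1-o(1))\,g_v(\varepsilon)\,M\Big(\frac v{v'}(1+2\kappa)t_0\Big)\ge g_v(\varepsilon)\,M\big((1+\kappa)t_0\big).$$
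The second inequality uses $v/v'\to1$ and the convexity bound $\lambda M(x)\ge M(\lambda x)$ for $0\le\lambda\le1$.

Together with (12), this gives $E_V\le E_{G_{v'}}$ everywhere. Hence
$$\mu_\eta^2\le v+\frac{(1+2\kappa)\pi^2v}{6(1-\kappa)^2\Lambda}.$$

**Step 3: A Matching Witness.** We use a discrete Gaussian pair (compare Canonne et al., 2020). Now let $d^2=2\pi^2v/((1+\kappa)\Lambda)$ and $v_0=(1-\eta/2)v$. On the lattice $d(\mathbb Z+\frac12)$, define $V$ by $P(x)\propto g_{v_0}(x)$ and $Q(x)=P(-x)=e^{-x}P(x)$. Poisson summation gives
$$H_V(s)=e^{s(s-1)v_0/2}\,\frac{\vartheta(s)}{\vartheta(1)},\qquad\vartheta(s)=1+2\sum_{n\ge1}(-1)^ne^{-2\pi^2n^2v_0/d^2}\cos\frac{2\pi nv_0(s-\frac12)}d.$$

The functions $\vartheta-1$, $\vartheta'$ and $\vartheta''$ are uniformly $O(\Lambda\eta^{1+\kappa})=o(\eta)$. Since $\vartheta(0)=\vartheta(1)$, it follows that $|\log(\vartheta(s)/\vartheta(1))|\le o(\eta)\,|s(s-1)|$. Thus $R_s(V)=\tau(v_0+o(\eta))/2$ uniformly in $s$, and $V$ lies in the band for small $\eta$.

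The quantity $\vartheta(1)E_V(1)$ is the midpoint sum, with mesh $d$, for $\int_0^\infty(1-e^{-x})g_{v_0}(x)\,dx$. The integrand has derivative $g_{v_0}(0)$ at $0$. Since $\eta=o(d^4)$, the Euler–Maclaurin formula gives
$$E_V(1)=\delta(v,0)+\frac{d^2}{24}g_v(0)+O(d^4).$$
By (8),
$$\mu_\eta^2\ge v+(1-o(1))\frac{d^2}{12}=v+\frac{(1-o(1))\pi^2v}{6(1+\kappa)\Lambda}.$$
Letting $\kappa\to0$ in Steps 2 and 3 completes the proof. ∎

The same lemmas apply to non-Gaussian profiles and to finitely many lower bounds.

**Proposition 4.8 (Other Nearly Lossless Bands).** *Fix $v>0$ and $\varepsilon\in\mathbb R$.*

1. *Let $u(s)\le\tau v/2$ for all $s$, and let $\ell=(1-\eta)u$. As $\eta\to0$, any two members of the class satisfy*
$$|E_V(e^\varepsilon)-E_{V'}(e^\varepsilon)|=O\big(1/\sqrt{\log(1/\eta)}\big).$$
2. *Let $u(s)=\tau v/2$. Let $\ell=u$ at $r$ distinct points of a fixed bounded interval, and $\ell=0$ elsewhere. As $r\to\infty$, every member of the class satisfies*
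$$E_V(e^\varepsilon)\le\delta(v,\varepsilon)+\frac{(\pi^2+o(1))\,v\,g_v(\varepsilon)}{24\,r}.$$

*Proof.* For part 1, use (9) with $s=1/2$. On this line $|H_V|,|H_{V'}|\le1$, so $|J|\le2/\omega^2$. For $|\omega|\le Y/2$, Lemma 4.6 gives $|J|\le v\eta^{1/4}$. The difference is therefore at most $e^{\varepsilon/2}(vY\eta^{1/4}+8/Y)/(2\pi)$.

For part 2, take $V'=G_v$. Then $J\le0$ on the real axis, so each of the $r$ points is a zero of order at least two. By (10), the function $J(\frac12+w)e^{-vw^2/4}$ is bounded by $ve^r$ on the disc $|w|\le\varrho:=2\sqrt{r/v}$. Divide it by the $2r$ Blaschke factors of these zeros, each of modulus at most $(|w|+O(1))/\varrho$. With $s=\frac12+\varepsilon/v$ and $t=|\omega|/\varrho$, the maximum principle gives
$$|J(s+i\omega)|\le O(1)\Big(e^{1-t^2}\big(t+O(1/\varrho)\big)^2\Big)^r\qquad(t\le1-\kappa).$$
For fixed $\kappa\in(0,1)$ this is exponentially small in $r$. Apply Lemma 4.7 with $\Omega=(1-\kappa)\varrho$, for which $K\sim\pi^2v/(24(1-\kappa)^2r)$, and let $\kappa\to0$. ∎

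## 5 Conclusion

We have determined the optimal $f$-DP guarantee that follows from two-sided bounds on Rényi divergences. The intersection rule is the first level of a hierarchy, with two outputs and one active upper bound. Each further output requires one more lower contact and one more upper contact.

For the Gaussian profile, the gap left by the intersection rule closes as the band narrows, at the sharp rate of Theorem 4.5. Because this rate is logarithmic, real Rényi orders determine the trade-off function only in an ill-conditioned way. Halving the excess in $\mu^2$ asymptotically requires twice as many correct digits. We have not proved matching lower bounds for Proposition 4.8, and the best placement of a given number of orders remains open.

## Impact Statement

These results are mathematical. Anyone applying them must certify the lower bounds for a dominating pair, since treating a loose upper bound as an exact value can overstate privacy.

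## Appendix A: Construction of the Smoothing Kernel

We construct the function $\chi$ in (11). The construction adapts the majorants of truncated exponentials of Graham and Vaaler (1981) and Littmann (2006, 2009).

Put $a=(s-1)d$ and $b=sd$, so that $a<b$ and $ab\ne0$. Setting $\chi(x)=d\,\chi_1(x/d)$, it suffices to find a continuous $\chi_1\ge0$ with
$$\hat\chi_1(\omega)=-\frac1{(a+i\omega)(b+i\omega)}\quad(|\omega|\ge2\pi),\qquad\int\chi_1\le\int_0^{1/24}e^{abt}\,dt.\tag{13}$$

**Step 1: Definition.** Let
$$\Psi(t)=\frac{e^{-\theta t}}{1-e^{-t}},\qquad B(t)=t\Psi(t)=e^{(1/2-\theta)t}\,\frac{t/2}{\sinh(t/2)},$$
with $\theta$ chosen so that $B(a)=B(b)$. The logarithmic derivative of the last fraction lies in $(-\frac12,\frac12)$. Hence $0<\theta<1$, and $B$ decays exponentially in both directions. Moreover,
$$-\frac1{12}\le(\log B)''(t)=\frac1{4\sinh^2(t/2)}-\frac1{t^2}<0.\tag{14}$$
The lower bound follows by differentiating the logarithm of the product $\frac{\sinh(t/2)}{t/2}=\prod_{n\ge1}\big(1+\frac{t^2}{4\pi^2n^2}\big)$ twice.

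By log-concavity, $w(t):=(B(a+t)-B(b+t))/(b-a)$ has the sign of $t$. Define
$$\phi(x)=\int_{\{t:\,tx<0\}}e^{tx}|w(t)|\,dt,\qquad\chi_1(x)=\frac{\sin^2\pi(x-\theta)}{\pi^2}\,\phi(x)\ge0.$$
Since $\int w=0$, the function $\phi$ extends continuously to $x=0$. Since $w(0)=0$, it is $O(x^{-2})$ at infinity.

**Step 2: The Fourier Transform.** Fubini's theorem gives $\hat\phi(\omega)=\int_{\mathbb R}w(t)(t-i\omega)^{-1}dt$. Expanding the squared sine, we find for $\omega\notin\{0,\pm2\pi\}$ that
$$\hat\chi_1(\omega)=\frac{S(a)-S(b)}{4\pi^2(b-a)},\qquad S=2S_0-S_1-S_{-1},$$
where
$$S_n(a)=\int_{\mathbb R+2\pi in}\frac{(a+t-2\pi in)\,\Psi(a+t)}{t-i\omega}\,dt.$$
Move all three contours to $\mathbb R+i\pi$, where the integrands in $S$ cancel.

If $|\omega|>2\pi$, the only pole crossed is $t=-a$, in $S_{-1}$. Its residue is $-2\pi i/(a+i\omega)$, so $S(a)=-4\pi^2/(a+i\omega)$. This proves the first claim of (13), with the endpoints following by continuity.

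**Step 3: The Integral.** If $-2\pi<\omega<0$, the contour of $S_{-1}$ also crosses $t=i\omega$. Then
$$S(a)=-\frac{4\pi^2}{a+i\omega}-2\pi i\,(a+i\omega+2\pi i)\,\Psi(a+i\omega).$$
Letting $\omega\uparrow0$ and using $B(a)=B(b)$ gives
$$\int\chi_1=\frac{B(a)-1}{ab}.$$
Since $\log B(0)=0$, the second divided difference of $\log B$ at $0,a,b$ equals $-\log B(a)/(ab)$. By (14), $\log B(a)=abc$ for some $c\in(0,1/24]$. Hence $\int\chi_1=\int_0^ce^{abt}dt$, which proves the second claim of (13). ∎

## Appendix B: Tables of Exact Values

Suppose that an accountant reports the finite values $R_s(V_0)$ of a non-finite pair $V_0$ on a finite set $A$. Set $\ell=u$ equal to these values on $A$. Then remove the lower bound at $\max A$ if $\max A\ge1$, and at $\min A$ if $\min A\le0$. The resulting band is valid. We show that $f_{\ell,u}$ remains optimal when the competing rules need only be admissible for pairs that reproduce the entire table.

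For a positive measure $\nu$, let $m(\nu)$ list the integrals of $z$, $1-z$ and $h_s$ for $s\in A$. The vector $m(\nu_{V_0})$ is interior to the convex cone of all finite vectors of this form. Otherwise a supporting hyperplane would give a non-trivial combination of these functions that vanishes on the infinite support of $\nu_{V_0}$. This is impossible by (2) and Rolle's theorem.

Now let $W\in\mathcal S_{\ell,u}$. Its values can fall short of the table only at the removed indices. At such an index, $h_s$ tends to infinity at the corresponding endpoint, faster than all the other functions. Adding atoms of vanishing mass ever closer to the endpoints therefore gives measures $\nu_n\ge\nu_W$ with $m(\nu_n)\to m(\nu_{V_0})$.

Fix $\lambda\in(0,1)$. By interiority, for large $n$ there is a positive measure $\nu'$ with
$$m\big((1-\lambda)\nu_n+\lambda\nu'\big)=m(\nu_{V_0}).$$
The corresponding pair reproduces the table and contains $W$ as a mixture component of weight $1-\lambda$. Its trade-off function is thus at most $T_W+\lambda$. Letting $\lambda\to0$ proves the claim.

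For the integer orders $A=\{2,\dots,2k-2\}$, the table lists the moments of $p/q$ under $Q$ up to degree $2k-2$. Any quadrature rule with $k$ positive nodes and positive weights that matches these moments defines an alternating member of the class. By Proposition 4.1, each such rule yields $k-1$ exact points of the optimal curve.
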